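\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\LL}{\mathcal L_1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TC}{\mathrm{TC}}

\title{Near-Optimal Feature Selection Under\\ Bounded-Treewidth Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature selection looks for a small set of features that retains the information about a class label. Gao, Ver Steeg and Galstyan proved that forward selection on a variational lower bound for mutual information finds such a set when the data follow a tree graphical model and all expectations are exact. We extend this guarantee to graphical models of bounded treewidth and to finite samples. Suppose there are $D$ discrete features and the label has $k$ neighbors in the unknown graph. For every fixed $\gamma>0$, our polynomial-time algorithm selects at most $(1+\gamma)k$ features, and at most $k$ on a tree. With $\widetilde O(k\log D/\varepsilon)$ samples, their variational bound is within $\varepsilon$ of the information carried by all features. We need no faithfulness, no positivity, and no bound on degrees or interaction strengths. The sample size is optimal up to logarithmic factors, even for trees.
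\end{abstract}

\section{Introduction}

Many learning problems come with far more features than samples, and most of those features add nothing once a few others are known. \textit{Filter} methods try to find the useful ones without reference to a classifier, often by maximizing mutual information (MI) with the label~\cite{brown}. Since MI is hard to estimate in high dimensions, these methods rely on low-order statistics, and few of them have guarantees.

Gao, Ver Steeg and Galstyan~\cite{gao} obtained a guarantee by maximizing a variational lower bound on MI. Under a tree graphical model, their forward selection picks only neighbors of the label, keeps the bound exact, and eventually captures all the information about the label. Their theorem assumes exact expectations. It also excludes features that are informative only in combination, and it fails already for graphs of treewidth two (Sec.~\ref{sec:limit}).

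In this paper we give a selection rule that works for every fixed treewidth. Let there be $D$ features, of which $k$ are adjacent to the label, and fix $\gamma>0$. From
\begin{equation}\label{eq:N}
N=O\!\left(\frac{k\ln(D/\delta)}{\varepsilon}\,\ln^2\frac{k\ln(D/\delta)}{\varepsilon}\right)
\end{equation}
samples, with probability $1-\delta$, the rule selects at most $(1+\gamma)k$ features and loses at most $\varepsilon$ nats. This loss includes the slack of a tractable variational bound fitted to the same samples. On trees at most $k$ features are selected. The algorithm knows neither the graph nor $k$, and the exponent of its running time does not depend on $k$. We also show that $\Omega(k\ln(D/k)/\varepsilon)$ samples are necessary.

The graph itself cannot be recovered in this generality, because features may be arbitrarily weak or nearly deterministic functions of one another. Our algorithm therefore exchanges large groups of features for small groups that screen them from the label. Every exchange may lose information. The main step of the analysis shows that the total loss is nearly linear in $k$, although as many as $D-k$ features are discarded.

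Sec.~\ref{sec:background} reviews the earlier guarantee and its limitations. Sec.~\ref{sec:method} presents the method, and Sec.~\ref{sec:related} compares it with other work. The theorems are stated in full and proved in the supplementary material.

\section{Information-Theoretic Feature Selection Background}\label{sec:background}

\subsection{Variational Feature Selection}

Let $\vx=(\vx_1,\dots,\vx_D)$ be the features and $\vy$ the label, with joint distribution $p$. Each variable takes at most $a$ values, where $a\ge2$. Put $F=\{1,\dots,D\}$ and $V=F\cup\{\vy\}$. We identify a subset $A\subseteq V$ with its variables $\vx_A$ and write $H(A|B)$ and $I(A:B|Z)$ for entropy and MI, in nats.

The distribution $p$ is \textit{Markov} to a graph $G$ on $V$ if $I(A:B|Z)=0$ whenever $Z$ separates $A$ from $B$ in $G$. This holds for any distribution that factorizes over the cliques of $G$, zeros allowed, and so for any Bayesian network with moral graph $G$. Let $\LL$ be the set of neighbors of $\vy$ and let $k=|\LL|$. Then $I(\LL:\vy)=I(\vx:\vy)$.

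A \textit{tree decomposition} of $G$ is a tree whose nodes carry subsets of $V$, called bags. Each edge of $G$ must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The \textit{treewidth} is at most $w$ if there is such a decomposition with bags of size at most $w+1$. Trees have $w=1$.

For $S\subseteq F$ and any conditional distribution $q(\vy|\vx_S)$, the variational bound of~\cite{barber,gao} is
\begin{equation}\label{eq:lb}
I_{LB}(S:\vy)=H(\vy)+\langle\ln q(\vy|\vx_S)\rangle_p
=I(S:\vy)-\Big\langle\ln\frac{p(\vy|\vx_S)}{q(\vy|\vx_S)}\Big\rangle_p .
\end{equation}
Averages are taken under the true $p$, even when $q$ is fitted to data. The methods $\mathcal{VMI}_{naive}$ and $\mathcal{VMI}_{pairwise}$ of~\cite{gao} obtain $q(\vy|\vx_S)$ by Bayes' rule from a $Q$-distribution $q(\vx_S|\vy)$. A new feature $i$ multiplies this distribution by $p(\vx_i|\vy)$ in the first method, and by the geometric mean of $p(\vx_i|\vx_j,\vy)$ over $j\in S$ in the second. Both add the feature that maximizes $I_{LB}$.

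Theorem B.1 of~\cite{gao} says that, if $G$ is a tree, both methods reach a set $S$ with three properties:
(I) $S\subseteq\LL$, up to rearranging the tree in case of ties;
(II) $I_{LB}=I$ at every step so far;
(III) $I_{LB}(S:\vy)=I(\vx:\vy)$.

\subsection{Limitations of the Previous Guarantee}\label{sec:limit}

Let $\vx_1,\vx_2$ be independent uniform signs and let $\vy=\vx_1\vx_2$. For $j\ge3$ let $\vx_j=\vx_1\vx_2\xi_j$, where the $\xi_j$ are independent signs of mean $\beta\in(0,1)$. The graph that joins $\vx_1$ and $\vx_2$ to each other and to every other vertex has treewidth two, and $k=2$.

The features $\vx_3,\dots,\vx_D$ are independent given $\vy$. On them both $Q$-distributions are exact, and each new one strictly increases $I_{LB}$. In contrast, $\vx_1$ is independent of $(\vy,\vx_3,\dots,\vx_D)$, so adding it leaves $I_{LB}$ unchanged. The same holds for $\vx_2$. Both methods therefore begin by selecting all of $\vx_3,\dots,\vx_D$. These carry at most $D\beta^2$ nats, which can be arbitrarily small, whereas $I(\{1,2\}:\vy)=\ln2$. Greedy selection on the exact MI makes the same choices. To go beyond trees, we must change the selection rule as well as the $Q$-distribution.

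\section{Method}\label{sec:method}

The inputs are $N$ independent samples, a treewidth bound $w\ge1$, and numbers $\gamma\in(0,1]$ and $\delta\in(0,1/2]$. Set
\begin{equation}\label{eq:par}
r=2(w+1),\quad s=\Big\lceil\frac{8(w+1)}{\gamma}\Big\rceil,\quad n=s+3r,\quad M=a^n,\quad
\tau=\frac MN\ln\frac{2M(D+2)^n}{\delta}.
\end{equation}
For trees we take $s=1$ instead. Let $\widehat p$ be the empirical distribution and $\widehat I$ the MI under $\widehat p$. Let $\widetilde p$ be the mixture of $\widehat p$, with weight $1-1/N$, and the uniform distribution, with weight $1/N$.

\subsection{Screening by Low-Order Tests}

For each $Z\subseteq V$ with $|Z|\le\max(s,r)$, we partition $V\setminus Z$ by the procedure of Chechetka and Guestrin~\cite{cg}. Call a set $C\subseteq V\setminus Z$ with $2\le|C|\le r$ \textit{linked given $Z$} if
\[
\widehat I(C':C\setminus C'\,|\,Z)>\tau\qquad\text{for every nonempty } C'\subsetneq C .
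\]
Let $\Pi_Z$ be the finest partition of $V\setminus Z$ in which every linked set lies inside one block.

A \textit{candidate} is a nonempty set $Z\subseteq F$ with $|Z|\le s$. For a candidate $Z$, let $W(Z)$ be the union of the blocks of $\Pi_Z$ that do not contain $\vy$. These are the features that $Z$ appears to screen from the label. We say that $Z$ \textit{covers} the set
\[
\Gamma(Z)=Z\cup W(Z).
\]

\subsection{Forward Feature Selection by Covering}

A \textit{pass} takes a set of features $R$ and builds a replacement for it, starting from the empty set. At each step it finds the candidate that maximizes
\begin{equation}\label{eq:ratio}
|\Gamma(Z)\cap R|\,/\,|Z|.
\end{equation}
If this ratio exceeds one, the pass selects $Z$ and removes $\Gamma(Z)$ from $R$. Otherwise it selects what remains of $R$ and ends. Candidates always range over all of $F$, so a discarded feature can return.

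The first pass is run on $F$, and each later pass on the output of the previous one. We stop when a pass finds no ratio above one. For a single pass, the usual set cover bound has a factor $\ln D$, and the repetition removes this factor. Pseudocode is in supplementary Sec.~\ref{sec:alg}.

\subsection{Choice of Variational Distribution}

\noindent{\bf Separator $Q$-distribution.\quad}
The marginal distribution of the selected features need not have small treewidth, so we use other features as auxiliary variables. For disjoint $U,B\subseteq V$ with $U\neq\emptyset$ and $|B|\le2r$, we define $q(\vx_U|\vx_B)$ recursively. Find $Z\subseteq V$ with $|Z|\le r$ such that every block $P\in\Pi_Z$ satisfies
\begin{equation}\label{eq:bal}
|U\cap P|\le|U|/2,\qquad |B\cap P|\le|B|/2 .
\end{equation}
Put $B_P=Z\cup(B\cap P)$, which again has size at most $2r$, and let
\begin{equation}\label{eq:q}
q(\vx_U|\vx_B)=\sum_{\vx_{Z\setminus(U\cup B)}}\widetilde p(\vx_{Z\setminus B}|\vx_B)
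\prod_{P\in\Pi_Z:\;U\cap P\ne\emptyset}q(\vx_{U\cap P}|\vx_{B_P}).
\end{equation}
The summation variables are local to each call. By induction, $q$ is a normalized conditional distribution. If no suitable $Z$ exists we take $q$ uniform; this happens only on the failure event of the analysis. Finally, set $q(\vy|\vx_U)\propto\widetilde p(\vy)\,q(\vx_U|\vy)$. Prediction requires only the values of the features in $U$.

\medskip\noindent{\bf Time Complexity.\quad}
For fixed $a,w,\gamma$, the tests, the passes and the construction of $q$ take $ND^{O(w/\gamma)}$ arithmetic operations. This is polynomial for every $k$, though larger than the $O(NDT)$ that~\cite{gao} needs to select $T$ features. Evaluating $q(\vy|\vx_U)$ takes $O(|U|\ln(2|U|))$ operations if each call stores a table indexed by $\vx_B$.

\medskip\noindent{\bf Optimality Under Bounded-Treewidth Graphical Models.\quad}
Our main result, Theorem~\ref{thm:main} in supplementary Sec.~\ref{sec:opt}, gives a counterpart of each of the three properties in Sec.~\ref{sec:background}. The output has at most $(1+\gamma)k$ features. The variational bound is nearly exact on all its subsets. The information lost by selection is $O(k\ln(D/\delta)\ln N\ln\ln D/N)$. With exact marginals both errors vanish (Corollary~\ref{cor:exact}). Theorem~\ref{thm:lower} in Sec.~\ref{sec:lower} shows that any method selecting at most $2k$ features can lose order $\min\{1,k\ln(D/k)/N\}$.

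\section{Related Work}\label{sec:related}

For a known Naive Bayes model, Krause and Guestrin~\cite{kg} showed that greedy selection attains a $1-1/e$ fraction of the best MI for a given budget. For general distributions, no constant factor is achievable in polynomial time under the exponential time hypothesis~\cite{chen}. Discarding a feature that others screen from the label goes back to Koller and Sahami~\cite{ks}. Markov blanket algorithms such as~\cite{mt,iamb} assume faithfulness and condition on the whole current blanket, which requires tables of size exponential in $k$. Lee et al.~\cite{lee} recently relaxed faithfulness to a higher-order version. Neighborhood recovery in Markov random fields~\cite{bresler,km} uses a number of samples logarithmic in $D$, but it needs a minimum edge strength, and its bounds are exponential in the total interaction strength at a vertex.

Another approach is to learn the distribution first. For trees this takes $\widetilde\Theta(D/\varepsilon)$ samples~\cite{bgpv,dp}. For bounded treewidth, the guarantees of~\cite{nb,cg} use polynomially many samples in $D$ and assume strong connectivity. For tree Ising models without external field, marginals of bounded order can be learned from $O(\log D)$ samples~\cite{bk,bbk}, but these results do not select a subset. We know of no published polynomial-time method that selects $O(k)$ nearly sufficient features from $\mathrm{poly}(k,\log D,1/\varepsilon)$ samples assuming only bounded treewidth.

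Several of our tools are borrowed. Chechetka and Guestrin~\cite{cg} bound the dependence between large sets by tests on small ones. Lemma~\ref{lem:part} localizes their bound, replacing the number of all variables by the size of the set in question. It does so using closure under lowest common ancestors, a standard device in parameterized algorithms~\cite{flms}. The fast rate for plug-in conditional independence tests is due to Bhattacharyya et al.~\cite{bgpv}, and we reprove the form we need. The pricing argument is Chv\'atal's~\cite{chvatal}, the tree partition is in the style of~\cite{fred}, and separators were used to analyze local exchanges in~\cite{chp,mr}. The recursion in Eq.~\ref{eq:q} follows the usual balanced separator construction of tree decompositions~\cite{rs,cygan}. Our contribution is the selection rule and the bounds on its size and total loss.

\section{Conclusion}

We have extended the optimality of variational feature selection from trees with exact expectations to bounded-treewidth models with a nearly optimal number of samples. The results are theoretical: the constants are exponential in $w/\gamma$, and we have not run experiments. It remains open whether $(1+\gamma)k$ can be replaced by $k$ in polynomial time for every fixed treewidth, and whether the remaining logarithmic factors can be removed.

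\clearpage
\appendix
\section*{Supplementary Material}

\section{Detailed Algorithm for Forward Feature Selection by Covering}\label{sec:alg}

We write $S^j$ for the output of pass $j$ and $\mathcal Z_j$ for the family of candidates it selects. Ties are broken arbitrarily.

\begin{algorithm}[H]
\caption{Forward Feature Selection by Covering}\label{alg}
\begin{algorithmic}
\STATE Compute $\Gamma(Z)$ for every candidate $Z$; set $S^0\leftarrow F$ and $j\leftarrow0$
\REPEAT
\STATE $j\leftarrow j+1$; \ $R\leftarrow S^{j-1}$; \ $\mathcal Z_j\leftarrow\emptyset$
\WHILE{some candidate $Z$ has $|\Gamma(Z)\cap R|>|Z|$}
\STATE Choose a candidate $Z$ that maximizes Eq.~\ref{eq:ratio}
\STATE Add $Z$ to $\mathcal Z_j$; \ $R\leftarrow R\setminus\Gamma(Z)$
\ENDWHILE
\STATE $S^j\leftarrow R\cup\bigcup_{Z\in\mathcal Z_j}Z$
\UNTIL{$\mathcal Z_j=\emptyset$}
\STATE {\bf Output:} $S=S^j$
\end{algorithmic}
\end{algorithm}

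For indices beyond the last pass, put $S^j=S$ and $\mathcal Z_j=\emptyset$. By construction,
\begin{equation}\label{eq:pass}
\bigcup_{Z\in\mathcal Z_j}Z\subseteq S^j,\qquad
S^{j-1}\subseteq S^j\cup\bigcup_{Z\in\mathcal Z_j}W(Z),\qquad
|S^j|\le|S^{j-1}|-|\mathcal Z_j| .
\end{equation}
The last inequality holds because selecting $Z$ removes at least $|Z|+1$ elements from $R$. In particular, at most $D$ candidates are selected over all passes.

\section{Optimality under Bounded-Treewidth Graphical Models}\label{sec:opt}

\begin{theorem}[Near-Optimal Feature Selection]\label{thm:main}
Let $p$ be Markov to a graph $G$ of treewidth at most $w$ in which $\vy$ has $k\ge1$ neighbors. Let $D\ge3$, $N\ge2$ and
\[
\Delta=\frac{\ln(D/\delta)\,\ln N}{N}.
\]
There is a constant $K$, depending only on $a,w,\gamma$, such that with probability at least $1-\delta$ the output $S$ of Algorithm~\ref{alg} and the Separator $Q$-distribution satisfy the following conditions.

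\smallskip
Condition I: $|S|\le(1+\gamma)k$.

\smallskip
Condition II: $0\le I(U:\vy)-I_{LB}(U:\vy)\le K\Delta\,|U|\ln(2|U|)$ for every nonempty $U\subseteq S$.

\smallskip
Condition III: $I(\vx:\vy)-I(S:\vy)\le K\Delta\,k\ln\ln D$ and $I(\vx:\vy)-I_{LB}(S:\vy)\le K\Delta\,k\ln(2k\ln D)$.

\smallskip\noindent
If $G$ is a tree and $s=1$, the same holds with $|S|\le k$. In that case the selected features are also exactly independent given $\vy$, and Conditions II and III hold for the Naive Bayes $Q$-distribution $\prod_{i\in U}\widetilde p(\vx_i|\vy)$ as well.
\end{theorem}

Solving Condition III for $N$ gives Eq.~\ref{eq:N} for $\varepsilon\le1/2$. The proof has six parts. It uses two standard facts about tree decompositions~\cite{rs,cygan}.
\begin{itemize}
\item[(T1)] Delete an edge of a tree decomposition, and let $A$ and $B$ be the unions of the bags on the two sides. Then $A\cap B$ is the intersection of the two end bags, and it separates $A\setminus B$ from $B\setminus A$.
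\item[(T2)] For every $U\subseteq V$ there is a set of at most $w+1$ vertices whose deletion from $G$ leaves at most $|U|/2$ elements of $U$ in each component.
\end{itemize}

\subsection{Accuracy of the Tests}

Put $\eta=9\tau(2+\ln(MN^3))$. Then $\eta=O(\Delta)$, with a constant depending only on $a,w,\gamma$.

\begin{lemma}\label{lem:test}
With probability at least $1-\delta$, the following hold for all disjoint $A,B,Z\subseteq V$ whose union $C$ has size at most $n$.
\begin{itemize}
\item[(a)] If $I(A:B|Z)=0$, then $\widehat I(A:B|Z)\le\tau$.
\item[(b)] If $\widehat I(A:B|Z)\le\tau$, then $I(A:B|Z)\le\eta$.
\item[(c)] The marginals on $C$ satisfy $\KL(p_C\|\widetilde p_C)\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\kl$ for the divergence between Bernoulli distributions. An event of probability $u$ has an empirical frequency $\widehat u$ with $\Pr[\kl(\widehat u\|u)>t]\le2e^{-Nt}$~\cite{hoeffding}. The marginal tables on at most $n$ variables have at most $M(D+2)^n$ cells in total. So with probability at least $1-\delta$, every cell has $\kl(\widehat u\|u)\le\tau/M$. We have $\widehat u\ln(\widehat u/u)-\widehat u+u\le\kl(\widehat u\|u)$, and summing over the cells of one table gives
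\begin{equation}\label{eq:good}
\KL(\widehat p_C\|p_C)\le\tau\qquad\text{for all }|C|\le n .
\end{equation}

For any distribution $\mu$ on $\vx_C$, the value of $I(A:B|Z)$ under $\mu$ is the minimum of $\KL(\mu\|\nu)$ over distributions of the form $\nu(\vx_Z)\nu(\vx_A|\vx_Z)\nu(\vx_B|\vx_Z)$. Taking $\mu=\widehat p_C$ and $\nu=p_C$ proves (a).

Let $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. We use the standard inequalities
\begin{equation}\label{eq:hel}
h^2(\mu,\nu)\le\min\{\KL(\mu\|\nu),\|\mu-\nu\|_1\},\qquad
\KL(\mu\|\nu)\le\big(2+\ln\max(\mu/\nu)\big)\,h^2(\mu,\nu);
\end{equation}
for the second see~\cite[Lemma 5]{bm}. For (b), let $\nu$ be the minimizer for $\mu=\widehat p_C$, so that $\KL(\widehat p_C\|\nu)\le\tau$. Mix each of its three factors with the uniform distribution at weight $1/N$, and call the product $\nu'$. Then $\nu'\ge1/(MN^3)$. Also $\nu'\ge(1-1/N)^3\nu$, so $\|\nu-\nu'\|_1\le6/N\le\tau$. The triangle inequality through $\widehat p_C$ and $\nu$ gives $h(p_C,\nu')\le3\sqrt\tau$. By Eq.~\ref{eq:hel}, $I(A:B|Z)\le\KL(p_C\|\nu')\le\eta$.

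For (c), apply Eq.~\ref{eq:hel} with $\widetilde p_C\ge1/(MN)$ and $h(p_C,\widetilde p_C)\le\sqrt\tau+\sqrt{2/N}\le2\sqrt\tau$.
\end{proof}

From now on we assume (a)--(c). The remaining arguments are deterministic, so they apply to sets that depend on the samples.

\subsection{From Small Sets to Large Sets}

\begin{lemma}\label{lem:closure}
For every nonempty $X\subseteq V$ there are sets $C_1,\dots,C_m$ of size at most $r$, with $m\le2|X|$, whose union $\bar X$ contains $X$ and which have the following properties. Put $C_{<t}=\bigcup_{j<t}C_j$ and $E_t=C_t\cap C_{<t}$.
\begin{itemize}
\item[(a)] $H(\bar X|Z)=\sum_tH(C_t|E_t\cup Z)$ for every $Z\subseteq V$.
\item[(b)] If $J\subseteq\bar X$ and $U$ is the union of the sets $C_t$ that meet $J$, then $H(J|\bar X\setminus J)=H(J|U\setminus J)$.
\end{itemize}
\end{lemma}

\begin{proof}
Root a tree decomposition of $G$ with bags $\mathrm{bag}(u)$ of size at most $w+1$. For each element of $X$, mark one node containing it. Close the marked set under lowest common ancestors, which leaves at most $2|X|-1$ marked nodes. List them as $u_1,\dots,u_m$, with ancestors first. For $t>1$ let $u_t'$ be the nearest marked proper ancestor of $u_t$. Set $C_1=\mathrm{bag}(u_1)$ and $C_t=\mathrm{bag}(u_t)\cup\mathrm{bag}(u_t')$.

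Fix $t>1$ and let $c$ be the child of $u_t'$ in the direction of $u_t$. If $u$ is a marked node in the subtree of $c$, the lowest common ancestor of $u$ and $u_t$ is a marked ancestor of $u_t$ in that subtree. It must therefore be $u_t$. Hence $u_1,\dots,u_{t-1}$ all lie outside the subtree of $c$. By (T1), $E_t=\mathrm{bag}(u_t')$, and this set separates $C_t\setminus E_t$ from $C_{<t}\setminus E_t$. The separation persists when $Z$ is added to the separator. Thus $H(C_t|C_{<t}\cup Z)=H(C_t|E_t\cup Z)$, and the chain rule gives (a).

The same independences give $p(\vx_{\bar X})=\prod_tp(\vx_{C_t\setminus E_t}|\vx_{E_t})$, with conditionals on null events defined arbitrarily. This is a function of $\vx_U$ times a function of $\vx_{\bar X\setminus J}$. So $J$ is independent of $\bar X\setminus U$ given $U\setminus J$, which is (b).
\end{proof}

We measure the dependence among the blocks of $\Pi_Z$ within a set $A\subseteq V$ by the total correlation
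\[
\TC_Z(A)=\sum_{P\in\Pi_Z}H(A\cap P|Z)-H(A|Z).
\]
It is nonnegative and depends only on $A\setminus Z$. For $B\subseteq A$,
\begin{equation}\label{eq:diff}
\TC_Z(A)-\TC_Z(B)=\sum_{P\in\Pi_Z}H\big(A\cap P\,\big|\,(B\cap P)\cup Z\big)-H(A|B\cup Z)\ge0,
\end{equation}
because entropy is subadditive and decreases under conditioning.

\begin{lemma}\label{lem:part}
Let $|Z|\le\max(s,r)$.
\begin{itemize}
\item[(a)] Each block of $\Pi_Z$ lies inside one component of $G-Z$.
\item[(b)] $\TC_Z(X)\le2r|X|\eta$ for every $X\subseteq V$.
\item[(c)] If $W$ is a union of blocks of $\Pi_Z$, then $I\big(X\cap W:X\setminus(W\cup Z)\,\big|\,Z\big)\le2r|X|\eta$ for every $X\subseteq V$.
\end{itemize}
\end{lemma}

\begin{proof}
A set that meets two components of $G-Z$ splits into two nonempty parts that are independent given $Z$. By Lemma~\ref{lem:test}(a) it is not linked. This proves (a).

Next we show by induction that $\TC_Z(C)\le(|C|-1)\eta$ for nonempty $C\subseteq V\setminus Z$ with $|C|\le r$. If $C$ lies in one block, then $\TC_Z(C)=0$. Otherwise $C$ is not linked. By Lemma~\ref{lem:test}(b), it splits into nonempty parts $C',C''$ with $I(C':C''|Z)\le\eta$. Subadditivity within each block gives
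\[
\TC_Z(C)\le\TC_Z(C')+\TC_Z(C'')+I(C':C''|Z)\le(|C|-1)\eta .
\]

Now let $X$ be nonempty and apply Lemma~\ref{lem:closure}. For each block $P$, the chain rule gives
\[
H(\bar X\cap P|Z)\le\sum_tH\big(C_t\cap P\,\big|\,(E_t\cap P)\cup Z\big).
\]
Sum over $P$, subtract the identity of Lemma~\ref{lem:closure}(a), and use Eq.~\ref{eq:diff}. This yields
\[
\TC_Z(X)\le\TC_Z(\bar X)\le\sum_t\big(\TC_Z(C_t)-\TC_Z(E_t)\big)\le2|X|\,r\eta,
\]
which is (b). By subadditivity inside $W$ and outside $W$, the MI in (c) is at most $\TC_Z(X)$.
\end{proof}

\subsection{Information Lost by a Sequence of Exchanges}

Applied directly, Lemma~\ref{lem:part}(c) charges each exchange for all the features involved. Over about $k$ exchanges this would cost $k^2\eta$. The next lemma shows that the average cost of an exchange is only $O(\eta)$.

\begin{lemma}\label{lem:loss}
Let $S\subseteq F$, let $Z_1,\dots,Z_\ell$ be candidates, and put $W_i=W(Z_i)$. Suppose that
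\[
Z_i\subseteq S\cup W_1\cup\dots\cup W_{i-1}\quad\text{for every } i,\qquad
\LL\subseteq S\cup W_1\cup\dots\cup W_\ell .
\]
Then $I(\vx:\vy)-I(S:\vy)\le4r^3(1+k+|S|+s\ell)\,\eta$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:closure} to $X=\{\vy\}\cup\LL\cup S\cup Z_1\cup\dots\cup Z_\ell$, obtaining $C_1,\dots,C_m$ and $\bar X$. Define
\[
T_0=S,\qquad T_i=T_{i-1}\cup(W_i\cap\bar X),\qquad J_i=T_i\setminus T_{i-1}.
\]
These are subsets of $\bar X\setminus\{\vy\}$, and the $J_i$ are pairwise disjoint. The hypotheses give $Z_i\subseteq T_{i-1}$ and $\LL\subseteq T_\ell$. Hence $I(T_\ell:\vy)=I(\vx:\vy)$, and
\begin{equation}\label{eq:chain}
I(\vx:\vy)-I(S:\vy)=\sum_{i=1}^{\ell}I(J_i:\vy\,|\,T_{i-1}).
\end{equation}

Let $U_i$ be the union of the sets $C_t$ that meet $J_i$. Then $J_i\subseteq U_i\cap W_i$. Put
\[
A_i=(U_i\cap W_i)\setminus J_i,\qquad B_i=U_i\setminus(W_i\cup Z_i).
\]
Both $A_i$ and $Z_i$ are contained in $T_{i-1}$, so
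\[
H(J_i|T_{i-1})\le H(J_i|A_i\cup Z_i).
\]
The set $A_i\cup B_i\cup Z_i$ contains $U_i\setminus J_i$ and is contained in $\bar X\setminus J_i$. By Lemma~\ref{lem:closure}(b),
\[
H(J_i|T_{i-1}\cup\{\vy\})\ge H(J_i|\bar X\setminus J_i)=H(J_i|A_i\cup B_i\cup Z_i).
\]
Subtract these two bounds, then apply the chain rule and Lemma~\ref{lem:part}(c):
\begin{equation}\label{eq:one}
I(J_i:\vy|T_{i-1})\le I(J_i:B_i|A_i\cup Z_i)\le I(U_i\cap W_i:B_i|Z_i)\le2r|U_i|\eta .
\end{equation}

Since the $J_i$ are disjoint, each $C_t$ meets at most $r$ of them. Therefore $\sum_i|U_i|\le mr^2\le2r^2|X|$. Combining Eqs.~\ref{eq:chain} and~\ref{eq:one} with $|X|\le1+k+|S|+s\ell$ finishes the proof.
\end{proof}

\subsection{Number of Selected Features}

\begin{lemma}\label{lem:cover}
There are candidates $Z_1^*,Z_2^*,\dots$ with $\bigcup_j\Gamma(Z_j^*)=F$ and total size $\kappa=\sum_j|Z_j^*|\le(1+\gamma)k$. If $G$ is a tree and $s=1$, there are such candidates with $\kappa=k$.
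\end{lemma}

\begin{proof}
By Lemma~\ref{lem:part}(a), $\Gamma(Z)$ contains every feature that $Z$ separates from $\vy$ in $G$. For a tree, the singletons of $\LL$ therefore suffice.

In general, put $\omega=w+1$ and $b=\omega+\lceil2\omega/\gamma\rceil$. Take a rooted tree decomposition of $G-\vy$ with bags of size at most $\omega$. By duplicating bags, we may assume that every node has at most two children and that each element of $\LL$ is assigned to its own node, whose bag contains it. Give these $k$ nodes weight one and all other nodes weight zero.

While the total weight exceeds $2b$, take a deepest node whose subtree has weight at least $b$. Cut the edge to its parent, and replace the subtree by a placeholder leaf of weight $\omega$. The chosen node is never a placeholder, since $\omega<b$. Its subtree has weight at most $2(b-1)+1$, so it is not the root. Each cut lowers the total weight by at least $b-\omega$. The number of cuts is therefore at most $k/(b-\omega)\le\gamma k/(2\omega)$.

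The cut edges divide the original decomposition into pieces. For piece $j$, let $Z_j^*$ consist of the elements of $\LL$ assigned to it, together with the intersection of the two end bags of each cut edge incident to it. A piece with its placeholders has weight at most $2b$, and there is at most one cut edge above it. So
\[
|Z_j^*|\le2b+\omega\le3\omega+2+4\omega/\gamma\le s .
\]
Each cut edge is incident to two pieces, so $\sum_j|Z_j^*|\le k+2\omega\cdot\gamma k/(2\omega)=(1+\gamma)k$.

Let $F_j$ be the union of the bags of piece $j$, so that $\bigcup_jF_j=F$. If $v\in F_j\setminus Z_j^*$, then every bag containing $v$ belongs to piece $j$. Hence $v\notin\LL$, and all neighbors of $v$ in $G$ lie in $F_j$. It follows that $Z_j^*$ separates $F_j\setminus Z_j^*$ from $\vy$. If $Z_j^*$ is empty, then $F_j$ is disconnected from $\vy$ and every candidate covers it. Since $k\ge1$, some $Z_j^*$ is nonempty, and we may discard the empty ones.
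\end{proof}

\begin{lemma}\label{lem:size}
The output satisfies $|S|\le\kappa$, and the second pass satisfies $|S^2|\le\kappa\,(1+\ln(1+\ln D))$.
\end{lemma}

\begin{proof}
For every $R\subseteq F$, Lemma~\ref{lem:cover} gives $\sum_j|\Gamma(Z_j^*)\cap R|\ge|R|$. So the maximum of Eq.~\ref{eq:ratio} is at least $|R|/\kappa$, and a pass can end only when $|R|\le\kappa$. The last pass ends with $R=S$, which proves the first claim.

When pass $j$ selects $Z$, spread the cost $|Z|$ evenly over $\Gamma(Z)\cap R$. Each of these elements pays at most $\min(1,\kappa/|R|)$. The elements left at the end, at most $\kappa$ in number, pay one each. List the elements of $S^{j-1}$ with the leftover ones first and the others in reverse order of removal. The $i$th element then pays at most $\min(1,\kappa/i)$. Thus
\[
|S^j|\le\sum_{i=1}^{|S^{j-1}|}\min(1,\kappa/i)\le\kappa\Big(1+\ln\max\big\{1,|S^{j-1}|/\kappa\big\}\Big).
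\]
Apply this for $j=1$ and $j=2$.
\end{proof}

\subsection{Tightness of the Variational Bound}

\begin{lemma}\label{lem:q}
Under the Separator $Q$-distribution, every nonempty $U\subseteq S$ satisfies
\[
I(U:\vy)-I_{LB}(U:\vy)\le\eta+5r^2|U|(1+\log_2|U|)\,\eta .
\]
\end{lemma}

\begin{proof}
Consider any call $(U,B)$ of the recursion. Apply (T2) to $U$ and to $B$, and take the union of the two separators. By Lemma~\ref{lem:part}(a) this set satisfies Eq.~\ref{eq:bal}, so the search for $Z$ succeeds.

Let $e(U,B)=\langle\ln[p(\vx_U|\vx_B)/q(\vx_U|\vx_B)]\rangle_p$, and let $Z$ be the set chosen in this call. Marginalization cannot increase divergence. So $e(U,B)$ is at most the conditional divergence of $p(\vx_{(U\cup Z)\setminus B}|\vx_B)$ from the summand in Eq.~\ref{eq:q}. That divergence equals
\[
\Big\langle\ln\frac{p(\vx_{Z\setminus B}|\vx_B)}{\widetilde p(\vx_{Z\setminus B}|\vx_B)}\Big\rangle_p
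+\Big[\sum_PH(U\cap P|B_P)-H(U|B\cup Z)\Big]+\sum_Pe(U\cap P,B_P),
\]
where $P$ ranges over the blocks that meet $U$. The first term is at most $\eta$, by the chain rule and Lemma~\ref{lem:test}(c), since $|Z\cup B|\le3r$. By Eq.~\ref{eq:diff} the bracket equals $\TC_Z(U\cup B)-\TC_Z(B)$, which is at most $2r(|U|+2r)\eta$ by Lemma~\ref{lem:part}(b). As $r\ge4$,
\[
e(U,B)\le5r^2|U|\eta+\sum_Pe(U\cap P,B_P).
\]
The sets $U\cap P$ are disjoint and have size at most $|U|/2$. Induction gives $e(U,B)\le5r^2|U|(1+\log_2|U|)\eta$.

Finally, the gap in Eq.~\ref{eq:lb} is at most the divergence of $p(\vy,\vx_U)$ from $\widetilde p(\vy)q(\vx_U|\vy)$. This is at most $\eta+e(U,\{\vy\})$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:cover} and~\ref{lem:size} give Condition I, and they give $|S|\le k$ for trees. Lemma~\ref{lem:q} gives Condition II.

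For Condition III, we keep from the first two passes only the candidates needed to account for $\LL$. By Eq.~\ref{eq:pass}, each $v\in\LL\setminus S^1$ lies in $W(Z)$ for some $Z\in\mathcal Z_1$. Choose one such $Z$ for each $v$, and call the resulting family $\mathcal Z_1'$. Put
\[
A=(\LL\cap S^1)\cup\bigcup_{Z\in\mathcal Z_1'}Z .
\]
Then $A\subseteq S^1$, $|A|\le sk$ and $|\mathcal Z_1'|\le k$. In the same way, choose for each $v\in A\setminus S^2$ one $Z\in\mathcal Z_2$ with $v\in W(Z)$. This gives a family $\mathcal Z_2'$ of size at most $sk$.

List the candidates of all passes $j\ge3$, with later passes first. Append $\mathcal Z_2'$, and then $\mathcal Z_1'$. To check the hypotheses of Lemma~\ref{lem:loss}, start from $S$ and add the sets $W(Z)$ in this order.
\begin{itemize}
\item By Eq.~\ref{eq:pass} and downward induction on $j$, the accumulated set contains $S^j$ before the candidates of pass $j\ge3$ are processed. It thus contains those candidates, and afterwards it contains $S^{j-1}$.
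\item It then contains $S^2$, and hence every member of $\mathcal Z_2'$. After these are processed it contains $A$.
\item It therefore contains every member of $\mathcal Z_1'$. After these are processed it contains $\LL$.
\end{itemize}
The last inequality of Eq.~\ref{eq:pass} gives $\sum_{j\ge3}|\mathcal Z_j|\le|S^2|$. By Lemma~\ref{lem:size} and $\kappa\le2k$, the length of the list is
\[
\ell\le2k\,(1+\ln(1+\ln D))+(s+1)k=O(k\ln\ln D).
\]
Lemma~\ref{lem:loss} now gives the first bound of Condition III. Adding Condition II for $U=S$ gives the second.

Suppose finally that $G$ is a tree and $s=1$. For $v\in\LL$, the set $\Gamma(\{v\})$ contains the whole branch of $G-\vy$ through $v$. At termination $|\Gamma(\{v\})\cap S|\le1$. So $S$ has at most one feature in each branch, and its features are independent given $\vy$. For $U\subseteq S$, the chain rule and Lemma~\ref{lem:test}(c) then bound the divergence of $p(\vy,\vx_U)$ from $\widetilde p(\vy)\prod_{i\in U}\widetilde p(\vx_i|\vy)$ by $(|U|+1)\eta$. This proves Conditions II and III for the Naive Bayes $Q$-distribution.
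\end{proof}

In the setting of~\cite{gao}, where the distribution is available exactly, the error terms disappear.

\begin{corollary}[Exact Feature Selection]\label{cor:exact}
Let $p$ and $G$ be as in Theorem~\ref{thm:main}, and run the method with $\widehat p=\widetilde p=p$ and $\tau=0$. Then $|S|\le(1+\gamma)k$, with $|S|\le k$ for a tree and $s=1$. Moreover $I_{LB}(U:\vy)=I(U:\vy)$ for all $U\subseteq S$, and $I_{LB}(S:\vy)=I(\vx:\vy)$. If $p$ is strictly positive, then deleting features one at a time, as long as some deletion leaves $I_{LB}$ unchanged, ends in a subset of $\LL$ with the same properties.
\end{corollary}

\begin{proof}
Define conditionals on null events arbitrarily, and let $q(\vy|\vx_\emptyset)=p(\vy)$. The conclusions of Lemma~\ref{lem:test} hold with $\eta=0$, and the rest of the proof uses the samples only through them. This gives the size bounds and the equalities.

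Let $p>0$ and suppose $I(U:\vy)=I(\vx:\vy)$. On the full product space, $p(\vy|\vx)$ is a function of $\vx_U$ alone and also a function of $\vx_{\LL}$ alone. It is therefore a function of $\vx_{U\cap\LL}$, and any feature in $U\setminus\LL$ can be deleted.
\end{proof}

Without positivity, no method can guarantee $S\subseteq\LL$ literally: if $\vx_1=\vx_2$, the chains $\vy-\vx_1-\vx_2$ and $\vy-\vx_2-\vx_1$ describe the same distribution. This is why Condition I is stated as a bound on size.

\section{Optimality of the Sample Size}\label{sec:lower}

\begin{theorem}[Sample Lower Bound]\label{thm:lower}
Let $D\ge512k$. For every algorithm that maps $N$ samples to a set $S\subseteq F$, there is a binary tree model in which $\vy$ has $k$ neighbors and the following holds. With probability at least $1/2$, either $|S|>2k$ or
\[
I(\vx:\vy)-I(S:\vy)\ge\frac1{64}\min\Big\{1,\ \frac kN\ln\frac D{4k}\Big\}.
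\]
\end{theorem}

\begin{proof}
We use Fano's method. Replace $S$ by the empty set whenever $|S|>2k$. Let $\phi(t)=\kl(\frac{1+t}2\|\frac12)$, which satisfies $t^2/2\le\phi(t)\le t^2$ on $[-1,1]$. Put
\[
m=\lfloor D/k\rfloor,\qquad \beta^2=\frac18\min\Big\{\frac1k,\frac{\ln(m/2)}N\Big\}.
\]
Fix $k$ disjoint groups of $m$ features, and choose an index $\theta_g$ uniformly and independently in each group $g$. Let $\vy$ be a uniform sign and let $\vx_i=\vy\xi_i$. Here the $\xi_i$ are independent signs, with mean $\beta$ for $i\in\LL=\{\theta_1,\dots,\theta_k\}$ and mean zero otherwise. This distribution is Markov to the tree that joins $\LL$ to $\vy$ and all other features to $\theta_1$.

1) \textit{The algorithm misses half of $\LL$.} Only the observed $\xi_i$ in group $g$ carry information about $\theta_g$. Comparing their distribution with the uniform one gives $I(\theta_g:S)\le N\phi(\beta)\le N\beta^2$, where $S$ is viewed as a random set. Let $\pi_g=\Pr[\theta_g\in S]$, and let $\pi_g'$ be the same probability when $\theta_g$ is replaced by an independent copy. Data processing gives $\kl(\pi_g\|\pi_g')\le N\beta^2$. Let $\pi$ and $\pi'$ be the averages over $g$. Since $|S|\le2k$, we have $\pi'\le2/m$. By convexity,
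\[
\pi\ln(m/2)-\ln2\le\kl(\pi\|\pi')\le N\beta^2 .
\]
As $m\ge512$, this gives $\pi\le1/4$. By Markov's inequality and averaging, there is a fixed choice of the $\theta_g$ for which $|S\cap\LL|<k/2$ with probability at least $1/2$.

2) \textit{Each missed feature costs at least $\beta^2/4$.} Let $U\subseteq\LL$, $i\in\LL\setminus U$ and $\mu=\mathbb E[\vy|\vx_U]$. Conditional independence gives
\[
\langle\mu^2\rangle\le2\langle\phi(\mu)\rangle=2I(U:\vy)\le2k\beta^2\le1/4 .
\]
Hence
\[
I(\vx_i:\vy|\vx_U)=\phi(\beta)-\langle\phi(\beta\mu)\rangle\ge\beta^2/2-\beta^2\langle\mu^2\rangle\ge\beta^2/4 .
\]
The features outside $\LL$ are independent of $(\vy,\vx_{\LL})$, so $I(S:\vy)=I(S\cap\LL:\vy)$. On the event of step 1, adding the missed features one at a time shows that the loss is at least $k\beta^2/8$. The claim follows from $m/2\ge D/(4k)$.
\end{proof}

\end{document}
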